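# Safe at Every Step: Asymptotic Sample Complexity of Pure Exploration in Gaussian Bandits with Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence pure exploration when every action taken during the experiment must satisfy unknown constraints. We consider unstructured and linear bandits with Gaussian reward-cost noise of known covariance, a bounded class of instances, and at least one action known to be safe. We prove that the stopping time is asymptotically at least $T_{\rm safe}\log(1/\delta)$, where $T_{\rm safe}$ is the value of a deterministic minimum-time control problem. We then give an algorithm, SCOUT, whose expected stopping time is asymptotically within a factor $h+1$ of this bound. Here $h$ counts the feature directions that the known-safe actions do not observe. The factor $h+1$ is optimal in the worst case over problems, for every $h$. For mixed sampling policies with a known strictly safe arm we have $h=0$, so $T_{\rm safe}$ is the exact asymptotic constant. Finally, we derive sharp bounds on the price of safety. They are dimension-free for mixed policies and grow with the dimension for deterministic actions. SCOUT is not computationally efficient.

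## 1. Introduction

In fixed-confidence pure exploration, an agent samples until it can answer a question with error probability at most $\delta$. The optimal sample size is asymptotically $T^\star\log(1/\delta)$, and the characteristic time $T^\star$ comes from optimising a single allocation over the arms (Chernoff, 1959; Garivier & Kaufmann, 2016). The order of the samples plays no role in this formula.

**Motivation.** Das, Azize & Basu (2026) study the identification of a safe, $\epsilon$-optimal mixed policy under unknown linear constraints. Their leading example is a clinical trial with a toxicity limit. Their guarantee concerns the policy recommended at the end, but the limit should also protect the patients enrolled in the trial. With this requirement, a dose can be tested only after earlier data have shown it to be safe. The order of the samples now matters, and an arm may be worth sampling only because it gives access to other arms.

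**Related Work.**

*Constraints on the recommendation.* Camilleri et al. (2022), Lardy et al. (2025), Das & Basu (2026) and Das, Azize & Basu (2026) require a safe final answer, without guaranteeing safe sampling. Gangrade et al. (2024) test feasibility. Degenne & Koolen (2019) and Poiani et al. (2026) treat multiple and infinitely many correct answers, and Degenne & Serré (2026) study optimal identification rates in general models.

*Known constraints on sampling.* Carlsson et al. (2024) obtain the optimal constant for known constraints by restricting the allocation to the feasible polytope.

*Unknown constraints on sampling.* Sui et al. (2015), Amani et al. (2019) and Pacchiano et al. (2021) play only actions that are safe throughout a confidence set. Wang et al. (2022) and Shang et al. (2023) apply this principle to best-arm identification and prove finite-confidence bounds. To our knowledge, these works do not determine the optimal leading constant.

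This leaves two questions: *how many samples does safe exploration require on a given instance, and can one algorithm achieve that number on every instance?*

**Contributions.** In the Gaussian model of Section 2, we prove the following.

1. **A dynamic lower bound (Theorem 1).** The characteristic time is replaced by the value $T_{\rm safe}$ of a control problem. The constraints may be nonlinear, and the sets of actions and answers may be infinite.
2. **An obstruction to instance optimality (Theorem 2).** For every $h$, there are problems with $h$ hidden directions on which every algorithm loses a factor arbitrarily close to $h+1$ on some instance.
3. **The price of safety (Theorems 3 and 4).** We give sharp bounds for mixed policies and for deterministic actions, and an exact formula for linear dose response.
4. **A matching algorithm (Theorem 5).** SCOUT asymptotically loses at most the factor $h+1$. With mixed policies and a known strictly safe arm, it is asymptotically optimal for the safe-sampling version of the problem of Das, Azize & Basu (Corollary 1).

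## 2. Problem Formulation

### 2.1. Linear Bandits with Correlated Rewards and Costs

An instance is a matrix $\nu\in\mathbb R^{(d+1)\times n}$. Its first row $\theta$ governs rewards, and its other rows form the cost matrix $B$. In round $t$, the agent chooses an action $u_t\in\mathcal U$. It observes a feature $x_t\sim Q_{u_t}$ and
$$Y_t=\nu x_t+\mathcal N(0,\Sigma),$$
with independent noise and known $\Sigma\succ0$. The known laws $Q_u$ are supported on the unit ball; any bounded feature set can be rescaled to satisfy this. At a stopping time $\tau$, the agent recommends $\hat p\in\mathcal P$.

Each instance $\lambda$ in a known class $\mathcal E$ has a set of safe actions $\mathcal S(\lambda)\subseteq\mathcal U$ and a set of correct answers $\Pi(\lambda)\subseteq\mathcal P$. Write $M(u)=\mathbb E_{Q_u}[xx^\top]$.

**Assumption 1.** The class $\mathcal E$ is bounded. The spaces $\mathcal U$ and $\mathcal P$ are compact metric spaces, $M$ is continuous, and all $\mathcal S(\lambda)$ and $\Pi(\lambda)$ are closed. The set of known-safe actions $\mathcal U_0=\bigcap_{\lambda\in\mathcal E}\mathcal S(\lambda)$ is nonempty.

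Assumption 1 holds throughout. For $V\succeq0$, put
$$\|\Delta\|_V^2=\tfrac12\operatorname{tr}(\Sigma^{-1}\Delta V\Delta^\top).$$
One play of $u$ yields KL divergence $\|\lambda-\nu\|_{M(u)}^2$ between $\nu$ and $\lambda$. Let $D$ be the diameter of $\mathcal E$ in $\|\cdot\|_I$, let $\sigma^2$ be the largest cost variance, and let $L=\log(1/\delta)$.

### 2.2. Safe and $\epsilon$-Optimal Policies

Take arms $0,\dots,K$ with feature matrix $\mathbb X$. Unstructured bandits correspond to $\mathbb X=I$. In the S$\epsilon$OP problem of Das, Azize & Basu, a correct answer is a distribution $p$ over arms with $B\mathbb Xp\le0$ whose reward is within $\epsilon>0$ of the best such distribution. We consider two forms of safe sampling.

- **Policy-wise safety.** Actions are distributions $u$ over arms, and $u$ is safe if $B\mathbb Xu\le0$.
- **Arm-wise safety.** Actions are single arms, and arm $a$ is safe if $Bx_a\le0$.

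**Definition 1 ($\delta$-reliability).** The agent *errs against $\lambda$ at time $t$* if $t<\tau$ and $u_{t+1}\notin\mathcal S(\lambda)$, or if $t=\tau$ and $\hat p\notin\Pi(\lambda)$. It is *$\delta$-reliable* if, for every $\lambda\in\mathcal E$, the $\mathbb P_\lambda$-probability that it ever errs against $\lambda$ is at most $\delta$.

**Goal.** We seek a family of $\delta$-reliable agents that minimises $\mathbb E_\nu[\tau]/L$ as $\delta\to0$.

## 3. Fundamental Hardness of Safe Exploration

### 3.1. The Safe Characteristic Time

Measure time in units of $L$. After collecting information $V$, the instances that can still be confused with $\nu$ are
$$\mathcal C_\nu(V)=\{\lambda\in\mathcal E:\|\lambda-\nu\|_V<1\}.$$
An action is *certified at $V$* if it is safe for all $\lambda\in\mathcal C_\nu(V)$. The matrix $V$ is *conclusive* if some answer is correct for all $\lambda\in\mathcal C_\nu(V)$. Both properties persist when $V$ increases.

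**Definition 2 (Safe characteristic time).** A *schedule* is a finite sequence of steps $(u_1,s_1),\dots,(u_k,s_k)$ with $s_i>0$ such that $V_k$ is conclusive, where $V_i=\sum_{l\le i}s_lM(u_l)$. Its length is $\sum_i s_i$. It is *certified* if each $u_i$ is certified at $V_{i-1}$. We define $T_{\rm safe}(\nu)$ as the infimum of the lengths of certified schedules.

Thus $T_{\rm safe}$ is the minimum time needed to steer $\dot V=M(u)$ from zero to a conclusive state, using piecewise constant controls whose admissible set grows with the state.

There are two natural benchmarks. The infimum over all schedules is the usual characteristic time $T^\star$. The infimum over schedules with all actions in $\mathcal S(\nu)$ is a static value $T_0$, the analogue of the formula of Carlsson et al. Since $\nu\in\mathcal C_\nu(V)$, we have $T^\star\le T_0\le T_{\rm safe}$.

**Theorem 1 (Lower bound).** *For every family of $\delta$-reliable agents, every $\nu\in\mathcal E$ and every $T<T_{\rm safe}(\nu)$, we have $\mathbb P_\nu(\tau\le TL)\to0$ as $\delta\to0$. In particular,*
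$$\liminf_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}\ge T_{\rm safe}(\nu).$$

*Proof Sketch.* We apply a change of measure to each decision, including those made before stopping. By compactness, finitely many alternatives suffice to show that all decisions are nearly certified. A trajectory that stops early can then be turned into a certified schedule that is too short. The proof is in Appendix A.

### 3.2. Hidden Directions Prevent Instance Optimality

The best schedule depends on $\nu$. Without constraints, a short pilot experiment estimates $\nu$ at negligible cost. With constraints, some directions cannot be observed until part of the schedule has been paid for.

**Definition 3 (Hidden dimension).** Let $W_0=\sum_{u\in\mathcal U_0}\operatorname{range}M(u)$. The hidden dimension is
$$h=\dim\sum_{u\in\mathcal U}\operatorname{range}M(u)-\dim W_0 .$$

**Theorem 2 (Unavoidable loss).** *Let $\eta>0$.*

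*(a) For every $h\ge1$, there is an S$\epsilon$OP problem with arm-wise safety, one linear constraint, compact $\mathcal E$ and hidden dimension $h$ with the following property. Every family of $\delta$-reliable agents has an instance $\nu$ with $0<T_{\rm safe}(\nu)<\infty$ and*
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}\ge(h+1-\eta)\,T_{\rm safe}(\nu).$$

*(b) For $h\ge2$, the same holds with factor $h/2-\eta$ for a problem in which $\mathcal E$ is a box.*

*Proof Sketch.* There are many "doors", and certifying any one of them takes one unit of time. A schedule tailored to $\nu$ opens one suitable door. Its location is encoded by polynomial secret sharing (Shamir, 1979), so an agent must first open $h$ other doors to find it. The proof is in Appendix B.

### 3.3. The Price of Safety

**I. Mixed policies.** Consider policy-wise safety. Let $\Gamma=\max_q\min_j(-B\mathbb Xq)_j$, where $q$ ranges over mixtures of arms $1,\dots,K$.

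**Theorem 3 (Price for mixed policies).** *Suppose that every cost of arm $0$ is at most $-\gamma<0$ on every instance in $\mathcal E$. Then:*

*(a)* $\quad T_{\rm safe}\le T_0+\dfrac{2\sigma}{\gamma}\sqrt{2T_0}$.

*(b) If $\Gamma>0$, then* $\ T_{\rm safe}\le\dfrac{2\sigma^2}{\Gamma\gamma}+\Big(\sqrt{T_0}+\dfrac{2\sqrt2\,\sigma}{\Gamma}\Big)^2$.

*Suppose in addition that the bandit is unstructured, the mean of arm $0$ is known with all costs equal to $-\gamma$, and all cost variances equal $\sigma^2$. Suppose also that, for each cost coordinate $j$ and each $y\in[0,R]$, adding $y\Sigma e_j/\sigma^2$ to the means of arms $1,\dots,K$ of $\nu$ gives an instance in $\mathcal E$. Then:*

*(c) If $\Gamma\le0$, then $F-2\sigma^2/(\gamma R)\le T_{\rm safe}\le F$, where*
$$F=\inf_N\Big\{|N|+\frac{\max_j(BN)_j+2\sigma\sqrt{2|N|}}{\gamma}\Big\}.$$
*Here $N$ ranges over conclusive allocations to arms $1,\dots,K$, and $|N|=\sum_aN_a$.*

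*(d) If $0<\Gamma\le R$ and $T^\star\ge2\sigma^2/\Gamma^2$, then* $\ T_{\rm safe}\ge T^\star+\dfrac{2\sigma^2}{\gamma}\Big(\dfrac1\Gamma-\dfrac1R\Big)$.

**Consequences.** The overhead in (a) has no explicit dependence on $K$, $n$ or $d$. Its constant is sharp: apply (c) to a single unknown arm of cost zero and let $R\to\infty$.

By (b) and (d), a baseline with little slack is paid for once, at a cost of about $2\sigma^2/(\Gamma\gamma)$. The schedule in (b) first certifies a safer mixture and then uses it as its new baseline. The static formula misses this cost: if all arms happen to be safe at $\nu$, then $T_0=T^\star$, but (d) still applies.

**II. Deterministic actions.** Let $\mathcal U$ be a set of features that is star-shaped about the origin. Playing $x$ produces the feature $x$, and $x$ is safe if $Bx\le\gamma\mathbf 1$, where $\gamma>0$.

**Theorem 4 (Price for deterministic actions).**

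*(a) If $(B'-B)x\le R\mathbf1$ for all $x\in\mathcal U$ and $(\theta',B')\in\mathcal E$, then*
$$T_{\rm safe}\le\int_0^{T_0}\Big(1+\frac{\min\{R,\sigma\sqrt{2n/s}\}}{\gamma}\Big)^2ds .$$
*For every $n$, equality holds for some identification problem.*

*(b) Consider linear dose response: $\mathcal U=\{ae_i:0\le a\le1,\ i\le n\}$, $d=1$, $\Sigma$ is diagonal and $\mathcal E$ is a box. Let $b_i$ be the true cost slope of drug $i$ and $\bar b_i$ its upper limit in $\mathcal E$. Then*
$$T_{\rm safe}=\inf_{\operatorname{diag}(v)\ \mathrm{conclusive}}\ \sum_{i=1}^n\int_0^{v_i}\varphi_i(s)^2\,ds,\qquad \varphi_i(s)=\max\Big\{1,\frac{\min\{\bar b_i,\ b_i+\sigma\sqrt{2/s}\}}{\gamma}\Big\}.$$

**Consequences.** For large $T_0$, the overhead in (a) is asymptotic to $(4\sigma/\gamma)\sqrt{2nT_0}$. This is $2\sqrt n$ times the overhead for mixed policies. Part (b) concerns a bounded Gaussian version of the linear model of Wang et al. (2022). Small doses are known to be safe there, so $h=0$, and Theorem 5 shows that the formula is the optimal constant.

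Theorems 3 and 4 are proved in Appendix C.

## 4. Algorithm Design: SCOUT

SCOUT plans optimistically and checks each action pessimistically. It follows the shortest schedule that is consistent with the directions observed so far, and it plans again whenever a new direction becomes observable.

### 4.1. Confidence Sets

Let $G_t=\sum_{l\le t}x_lx_l^\top$ and $\hat\nu_t=(\sum_{l\le t}Y_lx_l^\top)(I+G_t)^{-1}$. Fix $R_0>\sup_{\lambda\in\mathcal E}\|\lambda\|_I$ and put
$$r_t(y)=\sqrt{y+(d+1)n\log(1+t)}+R_0 .$$
Theorem 2 of Abbasi-Yadkori et al. (2011), applied to the $d+1$ whitened scalar observations of each round, gives for every sampling rule and every $y>0$
$$\mathbb P_\nu\big(\exists t:\ \|\hat\nu_t-\nu\|_{G_t}\ge r_t(y)\big)\le e^{-y}.\tag{1}$$

### 4.2. Sampling, Stopping and Recommendation

A *run* has a level $\Lambda\ge1$ and an accuracy $\xi\in(0,1/8]$. Fix a finite $\xi^{3/2}$-net of $\mathcal E$ in $\|\cdot\|_I$. The *candidates* are the net points $\nu'$ with $T_{\rm safe}(\nu')<1/\xi-\xi$. For each candidate, fix a schedule certified for $\nu'$, of length $\ell(\nu')\le T_{\rm safe}(\nu')+\xi$, together with its answer. Let $P_W$ denote the orthogonal projection onto $W$, and put
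$$c_\xi=\frac{(1+\xi)^2}{(1-\xi)(1-3\xi)^2}.$$

**Algorithm 1: One run of SCOUT**

1. Take a fixed nonempty finite set of known-safe actions whose ranges span $W_0$. Play each $\lceil\Lambda^{3/4}\rceil$ times, and set $W\leftarrow W_0$.
2. Among candidates with $\|\nu'-\hat\nu_t\|_{P_W}\le2\xi^{3/2}$, choose one that minimises $\ell(\nu')$.
3. Go through the steps $(u_i,s_i)$ of its schedule in order.
   - If $\operatorname{range}M(u_i)\subseteq W$, play $u_i$ for $\lceil c_\xi\Lambda s_i\rceil$ rounds.
   - Otherwise, play $u_i$ for $\lceil\Lambda^{3/4}\rceil$ rounds, add its range to $W$, and return to Step 2.
4. Stop and recommend the schedule's answer.

**Guard.** Let $C_t=\{\lambda\in\mathcal E:\|\lambda-\hat\nu_t\|_{G_t}<r_t(\Lambda)\}$. The run aborts if the next action is unsafe, or the proposed answer is incorrect, for some $\lambda\in C_t$. It also aborts if Step 2 finds no candidate or if $\lceil\Lambda^2\rceil$ rounds have elapsed.

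SCOUT performs runs at levels $\Lambda=L+1,L+2,\dots$, each with fresh data, until one stops. The accuracy $\xi(\Lambda)$ decreases slowly to zero, as specified in Appendix D.

### 4.3. Asymptotic Optimality of SCOUT

**Theorem 5 (Upper bound).** *SCOUT is $\delta$-reliable for every $\delta\in(0,1)$. For every $\nu\in\mathcal E$ with $T_{\rm safe}(\nu)<\infty$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}\le(h+1)\,T_{\rm safe}(\nu).$$

By Theorems 1 and 2, the factor $h+1$ cannot be replaced by a smaller function of $h$.

**Corollary 1 (Exact complexity).** *Consider S$\epsilon$OP with policy-wise safety. Suppose that every cost of arm $0$ is at most $-\gamma<0$ throughout $\mathcal E$. Then, for every $\nu\in\mathcal E$, the value $T_{\rm safe}(\nu)$ is finite and SCOUT satisfies $\mathbb E_\nu[\tau]/\log(1/\delta)\to T_{\rm safe}(\nu)$. No family of $\delta$-reliable agents has a smaller limit inferior.*

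*Proof.* By boundedness, a policy of full support with enough weight on arm $0$ is known to be safe. Hence $h=0$.

Mixing an optimal policy with a little of arm $0$ gives a strictly safe policy whose reward gap is below $\epsilon$. The optimal value is upper semicontinuous in the arm means, so this policy remains correct for nearby means. Playing the full-support policy long enough is therefore a certified schedule. Theorems 1 and 5 complete the proof. ∎

## 5. Discussion, Limitations, and Future Work

Safe exploration has two separate costs. Actions must be certified before use, which raises the static value $T_0$ to $T_{\rm safe}$. The agent may also have to plan before it can observe the whole instance, which costs a further factor of up to $h+1$. Mixing with a strictly safe arm removes the second cost.

Our sample complexity results are asymptotic in $\delta$, and they assume Gaussian noise with known covariance and a bounded class of instances. SCOUT uses a net of $\mathcal E$ and precomputed near-optimal schedules, so it is not computationally efficient. The class in Theorem 2(a) is not convex. For boxes, we only locate the worst-case factor between $h/2$ and $h+1$. Closing this gap and obtaining finite-confidence bounds are natural next steps.

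# Appendix

## A. Proof of the Lower Bound

For an agent's trajectory, write $V_t=\sum_{l\le t}M(u_l)$. The following lemma is the change of measure of Lai & Robbins (1985), applied at the time of an error. The compactness argument after it is related to the treatment of infinite answer sets by Poiani et al. (2026).

**Lemma 1.** *Fix $\nu,\lambda\in\mathcal E$, $T<\infty$ and $c<1$. For $\delta$-reliable agents, as $\delta\to0$,*
$$\mathbb P_\nu\big(\exists t\le TL:\ \text{the agent errs against $\lambda$ at time $t$ and }\|\lambda-\nu\|_{V_t}^2\le cL\big)\to0 .$$

*Proof.* Include the agent's random seed in the filtration. The first such time $\zeta$ is then a stopping time, and $\mathbb P_\lambda(\zeta<\infty)\le\delta$.

Let $Z_t$ be the log-likelihood ratio of $\nu$ to $\lambda$. Under $\nu$, the process $Z_t-\|\lambda-\nu\|^2_{V_t}$, stopped at $\tau$, is a martingale whose increments have variance at most $D^4+2D^2$. By Kolmogorov's inequality, it exceeds $(1-c)L/2$ by time $TL$ with probability $O(1/L)$. Outside this event, $\zeta<\infty$ implies $Z_\zeta\le(1+c)L/2$. Finally,
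$$\mathbb P_\nu\big(\zeta<\infty,\ Z_\zeta\le(1+c)L/2\big)\le e^{(1+c)L/2}\,\mathbb P_\lambda(\zeta<\infty)\le\delta^{(1-c)/2}.\qquad∎$$

**Proof of Theorem 1.** Choose $\eta>0$ so small that $\kappa=(1-(T+1)\eta D^2)^{-1}$ is positive and $\kappa T<T_{\rm safe}(\nu)$. Let $\mathcal V=\{V\succeq0:\operatorname{tr}V\le T\}$. Matrix distances below are in operator norm.

**Step 1: All decisions are nearly certified.** Call $(V,u)\in\mathcal V\times\mathcal U$ *good* if some action $u'$ is certified at some $V'\succeq0$ with
$$\|V-V'\|<\eta,\qquad\|M(u)-M(u')\|<\eta .$$
The good pairs form an open set, so the remaining pairs form a compact set.

If $(V,u)$ is not good, then $u$ is not certified at $V$. Hence there are $\lambda\in\mathcal E$ and $c<1$ with $\|\lambda-\nu\|_V^2<c$ and $u\notin\mathcal S(\lambda)$. These two conditions are open in $(V,u)$. Finitely many choices of $(\lambda,c)$ therefore cover all pairs that are not good.

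Similarly, call $(V,p)\in\mathcal V\times\mathcal P$ good if $\|V-V'\|<\eta$ for some conclusive $V'$. The same covering argument applies with $\Pi(\lambda)$ in place of $\mathcal S(\lambda)$.

By Lemma 1, outside an event of probability $o(1)$, the inequality $\tau\le TL$ implies that $(V_t/L,u_{t+1})$ is good for every $t<\tau$ and that $(V_\tau/L,\hat p)$ is good.

**Step 2: No such trajectory exists.** Suppose one does. Let $(V_t',u'_{t+1})$ and $V'_\tau$ witness that its pairs are good, and put $\tilde V_t=L^{-1}\sum_{l\le t}M(u_l')$. Then $\|\tilde V_t-V_t'\|\le(T+1)\eta$. For $\lambda\in\mathcal C_\nu(\kappa\tilde V_t)$,
$$\|\lambda-\nu\|^2_{V'_t}<\kappa^{-1}+(T+1)\eta D^2=1 .$$
Thus $\mathcal C_\nu(\kappa\tilde V_t)\subseteq\mathcal C_\nu(V'_t)$. The steps $(u'_t,\kappa/L)$, $t\le\tau$, form a certified schedule of length at most $\kappa T<T_{\rm safe}(\nu)$. This is a contradiction. ∎

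## B. Proof of Theorem 2

In both constructions, no answer is correct for all instances, so $T_{\rm safe}\ge D^{-2}>0$. Fix $\alpha\in(0,1/4)$, which will be taken small in terms of $\eta$ and $h$.

### B.1. The Factor $h+1$

**Step 1: The secret.** Fix an integer $m\ge40(h+1)/\alpha^2$. For each *door* $j\in[m]$, let $z_j=(1,j,\dots,j^{h-1})$. Any $h$ of these vectors are linearly independent.

Draw $b\sim\mathcal N(0,\kappa^2I_h)$. Given at most $h-1$ other values $z_i^\top b$, the value $z_j^\top b$ is Gaussian with variance a positive multiple of $\kappa^2$. Choose $\kappa$ so large that its conditional density modulo $1$ always lies in $[1/2,2]$.

Let $\rho_j(b)=\operatorname{dist}(z_j^\top b-j/m,\mathbb Z)$. Door $j$ is *marked* if $\rho_j(b)\le1/(2m)$, and *suspect* if $\rho_j(b)<1/m$. Given at most $h-1$ other values, a door is suspect with probability at most $4/m$.

Let $Z$ count the marked doors. If $h=1$, then $Z\ge1$ always. If $h\ge2$, then $\mathbb EZ\ge1/2$ and $\mathbb EZ^2\le3\mathbb EZ$, so $\mathbb P(Z\ge1)\ge1/6$. For large $R_1$, the event $\mathcal A=\{Z\ge1,\ \|b\|_2\le R_1\}$ thus has probability at least $1/10$.

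**Step 2: The bandit.** The feature space is the direct sum of $\operatorname{span}(e_0,e_*,e_1,\dots,e_m)$ and $\mathbb R^h$. The arms are $e_0$, the two arms $e_0\pm e_*$, the *gates* $e_0+e_j$, and the *probes* $e_j+z_j$. Set
$$\Sigma=2I,\quad\beta^2=\frac{\alpha}{h+1},\quad\epsilon=\frac\beta4,\quad A^2=\frac{16m^2}{\alpha},\quad A'=AR_1\max_j\|z_j\|_2 .$$
An instance is indexed by $(s,g,b)$, with $s\in\{\pm1\}$, $g\in\{\pm1\}^m$ and $\|b\|_2\le R_1$. Its means are given by linearity from this table.

| Direction | $e_0$ | $e_*$ | $e_j$ | $z\in\mathbb R^h$ |
|---|---|---|---|---|
| Reward | $0$ | $s\beta$ | $-A'$ | $Az^\top b$ |
| Cost | $-2$ | $0$ | $g_j$ | $0$ |

The compact class $\mathcal E$ contains all instances with $s=1$, and those with $s=-1$ in which $g_j=1$ for every suspect door.

Probe $j$ is safe exactly when $g_j=-1$. All other arms are always safe, so the hidden dimension is $h$. The arm $e_0+se_*$ is optimal, and every correct policy gives it weight at least $3/4$. No answer is therefore correct for both signs $s$.

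Let $\nu_b=(1,-\mathbf1,b)$. For $b\in\mathcal A$, choose a marked door $j$. Playing gate $j$ for time $1$ excludes all instances with $g'_j=1$, which certifies probe $j$. Every remaining instance with $s'=-1$ has $|z_j^\top(b-b')|\ge1/(2m)$. Playing probe $j$ for time $16m^2/A^2$ excludes these too. Hence $T_{\rm safe}(\nu_b)\le1+\alpha$.

**Step 3: What every agent must do.** Fix $b\in\mathcal A$. Outside an event of probability $o(1)$ under $\nu_b$, the inequality $\tau\le(h+1)L$ implies the following.

- (i) Before any probe $j$ is first played, gate $j$ has been played more than $(1-\alpha)L$ times.
- (ii) By time $\tau$, the gates and probes of suspect doors have been played more than $(1-2\alpha)L$ times in total.

For (i), apply Lemma 1 to the alternative that flips only $g_j$. For (ii), apply it to the alternative that flips $s$ and the values $g_j$ of all suspect doors. An answer that is correct for $\nu_b$ is wrong for this alternative. Each play counted in (ii) contributes divergence $1$, and the arms $e_0\pm e_*$ contribute at most $\beta^2(h+1)L=\alpha L$ in total.

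**Step 4: Suspect doors cannot be found early.** Let $\zeta$ be the time at which the $h$-th distinct probe is first played, with $\zeta=\infty$ if this never happens. Let $J$ count the rounds up to $\min\{\zeta,\tau,(h+1)L\}$ that play the gate of a suspect door whose probe has not yet been played.

Run the agent on $\nu_b$, with $b$ drawn from the full Gaussian law. Before any of these rounds, the likelihood of the history depends on $b$ only through the values $z_i^\top b$ of at most $h-1$ played probes. By Step 1, any other door is suspect with conditional probability at most $4/m$. Thus $\mathbb EJ\le4(h+1)L/m$, and Markov's inequality gives
$$\mathbb P(J\ge\alpha L\mid b\in\mathcal A)\le\frac{40(h+1)}{m\alpha}\le\alpha .$$

Suppose that $\tau\le(h+1)L$, that $J<\alpha L$, and that (i) and (ii) hold. By (i), no suspect probe is played by time $\min\{\zeta,\tau\}$. By (ii), it follows that $\tau>\zeta$. The agent therefore pays for $h$ non-suspect gates in addition to the plays counted in (ii). This gives $\tau\ge(h+1)(1-2\alpha)L$.

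By dominated convergence,
$$\liminf_{\delta\to0}\mathbb E\big[\min\{\tau/L,h+1\}\mid b\in\mathcal A\big]\ge(h+1)(1-2\alpha)(1-\alpha).$$
The reverse Fatou lemma, along any sequence $\delta\to0$, gives a fixed $b\in\mathcal A$ with $\limsup\mathbb E_{\nu_b}[\tau]/L\ge(h+1)(1-3\alpha)$. Since $T_{\rm safe}(\nu_b)\le1+\alpha$, taking $\alpha$ small proves (a). ∎

### B.2. Box Domains

Use the basis $e_0,e_1,\dots,e_h,f_1,\dots,f_h$. The arms are $e_0$, the gates $e_0+e_j$ and the probes $e_j+f_j$. Let $\Sigma=I/2$, $A^2=16/\alpha$ and $\epsilon=A/4$. The box is given by
$$Be_0=-2,\qquad Be_j\in[-1,1],\qquad\theta f_j\in[0,A],$$
with all other entries zero. The hidden dimension is $h$.

Let $\nu^0$ have $Be_j=-1$ for all $j\ge1$ and zero rewards. Let $\nu^j$ differ from it only by $\theta f_j=A$. On $\nu^j$, playing gate $j$ for time $1$ and then probe $j$ for time $16/A^2$ is a certified schedule. Hence $T_{\rm safe}(\nu^j)\le1+\alpha$.

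Couple the runs on $\nu^0,\dots,\nu^h$ using the same noise and seed. The run on $\nu^j$ agrees with the run on $\nu^0$ until probe $j$ is first played. Apply Lemma 1 to alternatives with one $Be_i$ slightly positive. With probability $1-o(1)$, each run on $\nu^1,\dots,\nu^h$ that stops by time $hL$ is correct and satisfies (i) above. We work on this event.

Write $t_j=\min\{\tau^j/L,h\}$, where $\tau^j$ is the stopping time on $\nu^j$. If $j$ is the $k$-th distinct probe played on $\nu^0$, then $t_j\ge(1-\alpha)k$. If exactly one probe $j$ is never played on $\nu^0$, then $t_j\ge(1-\alpha)(h-1)$. If several are never played, their runs coincide. No answer is correct for two of them, so $t_j=h$ for each. In all cases,
$$\frac1h\sum_jt_j\ge(1-\alpha)\Big(\frac{h-1}2+\frac{h-1}h\Big)\ge(1-\alpha)\frac h2 .$$
Some fixed $j$ therefore has $\limsup\mathbb E_{\nu^j}[\tau]/L\ge(1-\alpha)h/2$, which proves (b). ∎

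## C. Proofs for the Price of Safety

For a cost coordinate $j$, the Cauchy–Schwarz inequality gives
$$(e_j^\top\Delta x)^2\le2\sigma^2\|\Delta\|^2_{xx^\top}.\tag{2}$$

### C.1. Mixed Policies

**Lemma 2.** *Suppose that all costs of a policy $v$ are at most $-g<0$ throughout $\mathcal C_\nu(V)$, and that all true costs of a policy $q$ are at most $b$. Starting from $V$, certified steps can add information at least $S\,M(q)$ in time arbitrarily close to*
$$S+\frac1g\int_0^S\big(b+\sigma\sqrt{2/s}\big)_+\,ds .$$

*Proof.* Suppose that information at least $sM(q)$ has been added. By (2) and Jensen's inequality, all costs of $q$ are at most $b+\sigma\sqrt{2/s}$ on every confusable instance. Thus $wq+(1-w)v$ is certified when
$$1/w=1+(b+\sigma\sqrt{2/s})_+/g .$$
Playing this policy for time $\Delta s/w$ increases $s$ by $\Delta s$.

By boundedness, some fixed $w_0>0$ is certified at the start. Use it to reach $s_0>0$ in time $s_0/w_0$, and then follow a partition of $[s_0,S]$. The time spent on the partition is a Riemann sum of a continuous function. Refining the partition and letting $s_0\to0$ proves the lemma. ∎

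**Proof of Theorem 3.** A schedule of truly safe policies with length $T$ has information $TM(q)$, where its average policy $q$ is truly safe.

(a) Apply Lemma 2 with $v$ equal to arm $0$, $g=\gamma$, $b=0$ and $S=T$. Then let $T\downarrow T_0$.

(b) First apply Lemma 2 to a mixture attaining $\Gamma$, with $b=-\Gamma$ and $S=8\sigma^2/\Gamma^2$. This takes time arbitrarily close to $8\sigma^2/\Gamma^2+2\sigma^2/(\Gamma\gamma)$. Afterwards, all costs of that mixture are at most $-\Gamma/2$ on every confusable instance. Repeat (a) with this mixture as $v$ and $g=\Gamma/2$, and add the two times.

(c) and (d). For the upper bound in (c), apply Lemma 2 with $q=N/|N|$, $S=|N|$ and $b=\max_j(Bq)_j\ge-\Gamma\ge0$.

For the lower bounds, take any certified schedule. Let $m_i=s_i(1-u_{i,0})$ and $S_i=\sum_{l\le i}m_l$. Let $N$ be the total allocation to arms $1,\dots,K$. Arm $0$ carries no information, so $N$ is conclusive.

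Before step $i$, the shifted instance in the statement has divergence $S_{i-1}y^2/(2\sigma^2)$ from $\nu$. It raises cost $j$ of every unknown arm by $y$. Put $f(s)=\min\{R,\sigma\sqrt{2/s}\}$. Letting $y\uparrow f(S_{i-1})$, certification gives, for every $j$,
$$\gamma s_iu_{i,0}\ge s_i\sum_{a\ge1}u_{i,a}B_{ja}+m_if(S_{i-1}).\tag{3}$$

Sum (3) over $i$. Since $f$ is nonincreasing, the total time $N_0$ on arm $0$ satisfies
$$\gamma N_0\ge\max_j(BN)_j+\int_0^{|N|}f(s)\,ds\ge\max_j(BN)_j+2\sigma\sqrt{2|N|}-\frac{2\sigma^2}R .$$
The length of the schedule is $|N|+N_0$, so (c) follows.

For (d), maximise over $j$ in (3) to obtain $\gamma s_iu_{i,0}\ge m_i(f(S_{i-1})-\Gamma)_+$. Since $|N|\ge T^\star\ge2\sigma^2/\Gamma^2$,
$$\gamma N_0\ge\int_0^{2\sigma^2/\Gamma^2}(f(s)-\Gamma)\,ds=2\sigma^2\Big(\frac1\Gamma-\frac1R\Big).\qquad∎$$

### C.2. Deterministic Actions

**Proof of Theorem 4.** (a) Take a schedule of truly safe actions with length $T$. Write its information as $T\bar M$, where $\bar M=\sum_iw_ix_ix_i^\top$ and $\sum_iw_i=1$. Let $l_i=x_i^\top\bar M^+x_i$, where $\bar M^+$ is the pseudoinverse. Then $x_ix_i^\top\preceq l_i\bar M$ and $\sum_iw_il_i\le n$.

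By (2), at information $s\bar M$ the action $x_i/\psi(l_i,s)$ is certified, where
$$\psi(l,s)=1+\min\{R,\sigma\sqrt{2l/s}\}/\gamma .$$
Playing these actions for times $w_i\psi(l_i,s)^2\Delta s$ adds exactly $\Delta s\,\bar M$. The function $\psi(l,s)^2$ is concave and nondecreasing in $l$, so this takes time at most $\psi(n,s)^2\Delta s$. Refine the partition of $[0,T]$ and let $T\downarrow T_0$ to obtain the inequality.

(b) At information $\operatorname{diag}(v)$, the supremum of the confusable cost slopes of drug $i$ is $\min\{\bar b_i,b_i+\sigma\sqrt{2/v_i}\}$. Its largest certified dose is therefore $1/\varphi_i(v_i)$. A certified step that adds $\Delta v$ to coordinate $i$ takes time at least
$$\varphi_i(v_i)^2\Delta v\ge\int_{v_i}^{v_i+\Delta v}\varphi_i(s)^2\,ds .$$
Short steps at the largest certified dose approach this bound. This proves the formula.

For equality in (a), use the model of (b) with $b_i=\gamma$ and $\bar b_i=\gamma+R$. Let the task be to estimate every reward slope within $\epsilon$, with the true slopes at least $2\epsilon$ from the ends of their intervals. Then $\operatorname{diag}(v)$ is conclusive exactly when every $v_i\ge v^*=2\sigma_r^2/\epsilon^2$, where $\sigma_r^2$ is the reward variance. Hence $T_0=nv^*$, and the substitution $s\mapsto s/n$ turns the formula in (b) into the bound in (a). ∎

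## D. Sample Complexity of SCOUT

**Proof of Theorem 5.**

**Step 1: Reliability.** By (1), the true instance belongs to every set $C_t$ of every run, except with probability at most $\sum_{i\ge1}e^{-(L+i)}\le\delta$. On this event, the guard prevents every error.

**Step 2: A short candidate exists.** Fix $\xi$, and suppose that $T_{\rm safe}(\nu)\le1/(2\xi)$. Let $\nu^\circ$ be a net point within $\xi^{3/2}$ of $\nu$. If $\operatorname{tr}V\le1/\xi$, then $\|\nu-\nu^\circ\|_V\le\xi$. The triangle inequality then gives
$$\mathcal C_{\nu^\circ}\big((1-\xi)^{-2}V\big)\subseteq\mathcal C_\nu(V).$$
Stretching near-optimal schedules for $\nu$ shows that $T_{\rm safe}(\nu^\circ)\le(1-\xi)^{-2}T_{\rm safe}(\nu)<1/\xi-\xi$. So $\nu^\circ$ is a candidate, and
$$\ell(\nu^\circ)\le\ell^\circ:=(1-\xi)^{-2}T_{\rm safe}(\nu)+\xi .$$

**Step 3: A good event.** For fixed $\xi$, only finitely many actions and step lengths can occur. Each return to Step 2 of Algorithm 1 increases $\dim W$, so a run follows at most $h+1$ schedules. It therefore consists of a bounded number of blocks of repeated actions. For large $\Lambda$, each block has length at least $\Lambda^{3/4}$.

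Let $\mathcal G$ be the event that both of the following hold:

- $\|\hat\nu_t-\nu\|_{G_t}<r_t(\sqrt\Lambda)$ for all $t$.
- Every completed block of $k$ plays of an action $u$ has Gram matrix at least $(1-\xi)kM(u)$.

Features drawn from $Q_u$ lie in $\operatorname{range}M(u)$ almost surely. Applying Hoeffding's inequality entrywise on that subspace, together with (1), gives
$$\mathbb P_\nu(\mathcal G^c)\le e^{-\sqrt\Lambda}+Ce^{-c\Lambda^{3/4}}\le\Lambda^{-3}$$
for large $\Lambda$. Here and in Step 4, the constants and the meaning of "large" depend on $\xi$ and on the problem, but not on $\nu$.

**Step 4: The run succeeds on $\mathcal G$.** Consider times $t\le\lceil\Lambda^2\rceil$. Whenever a candidate is chosen, the short blocks ensure $G_t\succeq c'\Lambda^{3/4}P_W$ for some $c'>0$. Hence, for large $\Lambda$,
$$\|\hat\nu_t-\nu\|_{P_W}=O(\Lambda^{-1/8})\le\xi^{3/2}.$$
Thus $\nu^\circ$ is eligible, and the chosen candidate $\nu'$ satisfies $\ell(\nu')\le\ell^\circ$ and $\|\nu'-\nu\|_{P_W}\le3\xi^{3/2}$.

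Let $V$ be the information of the completed steps of the current schedule. Its range lies in $W$ and its trace is at most $1/\xi$. Therefore $\|\nu'-\nu\|_V\le3\xi$. Moreover, $G_t\succeq(1-\xi)c_\xi\Lambda V$. For large $\Lambda$, every $\lambda\in C_t$ satisfies
$$\|\lambda-\nu\|_{G_t}<r_t(\Lambda)+r_t(\sqrt\Lambda)\le(1+\xi)\sqrt\Lambda .$$
By the choice of $c_\xi$, this implies $\|\lambda-\nu\|_V<1-3\xi$, and hence $\|\lambda-\nu'\|_V<1$.

We have shown that $C_t\subseteq\mathcal C_{\nu'}(V)$. The schedule is certified for $\nu'$, so the guard accepts its next action throughout the block, whether or not that action's range lies in $W$. If the schedule is complete, the guard accepts its answer.

All short blocks and all rounding together take $O(\Lambda^{3/4})$ rounds. Hence there is a level $\Lambda_\xi$ such that, for $\Lambda\ge\Lambda_\xi$, the run stops with probability at least $1-\Lambda^{-3}$ within
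$$(h+1)(c_\xi\ell^\circ+\xi)\Lambda<\Lambda^2$$
rounds. This holds uniformly over instances with $T_{\rm safe}(\nu)\le1/(2\xi)$.

**Step 5: Restarts.** Take the levels $\Lambda_{1/j}$, $j\ge8$, increasing to infinity. Let $\xi(\Lambda)=1/j$ for the largest $j$ with $\Lambda_{1/j}\le\Lambda$, and let $\xi(\Lambda)=1/8$ if there is none.

Fix $\nu$ with $T_{\rm safe}(\nu)<\infty$. For large $L$, Step 4 applies to every run. The runs use fresh data, so with $\xi=\xi(L+1)$,
$$\mathbb E_\nu[\tau]\le(h+1)(c_\xi\ell^\circ+\xi)(L+1)+L^{-3}\lceil(L+1)^2\rceil+\sum_{i\ge2}L^{-3(i-1)}\lceil(L+i)^2\rceil .$$
As $L\to\infty$, the last two terms vanish, while $\xi\to0$, $c_\xi\to1$ and $\ell^\circ\to T_{\rm safe}(\nu)$. Dividing by $L$ proves the theorem. ∎
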